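# ON THE LARGEST NUMBER OF CORNER POINTS IN THE PENALTY FUNCTION METHOD FOR BLOCK-ANGULAR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## PREFACE

The quadratic penalty method solves a linear program exactly if one follows its trajectory of minimizers from corner to corner. For block-angular programs, matrix factorization makes each step cheap. The total cost then depends on the number of corners.

In this paper the worst case is determined asymptotically, including the leading constant, for a fixed number of coupling columns and blocks of bounded size with fewer rows than columns. It turns out that a single trajectory can realize almost all the sign patterns which the block structure permits.

## ABSTRACT

Consider block-angular linear programs with $k$ coupling columns and $N$ blocks, the $i$-th block having $n_i$ columns, $2\le n_i\le r$, and fewer rows than columns. Put $S=\sum_i(2^{n_i}-2)$. For fixed $k$ and $r$, the largest number of corner points of a unique quadratic penalty trajectory, over all real data, is shown to be

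$$\frac{S^{k+1}}{(k+1)!}\left(1+O(N^{-1/(k+2)})\right).$$

The upper bound follows from a known theorem on convex sets. The main result is the construction of matching nondegenerate programs.

## 1. INTRODUCTION

Chebotarev [1] proposed a finite algorithm which computes the corner points of the quadratic penalty trajectory one after another. He showed how to exploit block-angular structure at each step, and reported that the number of steps is usually small. Related continuation methods were developed in [2] and [3].

Without structure, parametric solution paths may be exponentially long. This is known for parametric linear programs [4], for support vector machines [5], and for the Lasso, where Mairal and Yu [6] found the exact maximum. These results do not tell what happens when many small blocks are joined by a few columns. For pivoting methods in fixed dimension, long paths of the right order have been obtained from deformed products [7], [8].

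There is a natural obstacle to the length of the trajectory. Each block divides the space of the coupling variables and the penalty parameter into convex regions, and the trajectory visits each cell of the overlay of these divisions at most once. The largest possible number of cells is known [9], [10]. However, the same data determine both the cells and the trajectory, and it is not evident how many cells one trajectory can reach.

Our purpose is to show that it can reach almost all of them, under the assumptions stated in the abstract. We know of no published result giving the leading constant for this problem.

As in [7] and [8], the length is produced by multiplying oscillations. But a product of $k+1$ fixed groups of blocks gives at best about $(S/(k+1))^{k+1}$ corners, which falls short by a factor exponential in $k$. We therefore use many groups, and make every $k+1$ of them form a product in turn. A second difficulty is that the gradient of a convex function is monotone, so that a block does not oscillate by itself. Kronecker's approximation theorem lets us interleave the blocks so that almost every break point contributes to an oscillation about a linear function.

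## 2. CORNER POINTS AND SIGN PATTERNS

We consider a feasible linear program

$$\min p^Tx,\qquad Ax=b,\quad x\ge0, \tag{1}$$

with $x\in E^n$. Let $x^-$ be the vector with coordinates $\min(x_j,0)$. The penalty function of [1] is

$$F(q,x)=qp^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|x^-\|^2,\qquad q>0. \tag{2}$$

Its minimizers are the solutions of

$$qp+A^T(Ax-b)+x^-=0. \tag{3}$$

On a segment of minimizers each convex term of (2) must be affine. Hence, for given $q$, all minimizers have the same $Ax$ and, by (3), the same $x^-$. The set $\{j:x_j<0\}$ will be called the *pattern* of $x$.

Suppose that the minimizer $x(q)$ is unique, and therefore continuous, on an interval. If two values of $q$ give the same pattern, linear interpolation between them satisfies (3). So $x(q)$ is piece-wise linear. Conversely, if $x(q)$ is affine on an open interval, then so is $x^-(q)$ by (3), and the pattern is constant there.

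Thus the maximal linear pieces correspond one-to-one to the patterns held on intervals of positive length. A common end of two pieces is a *corner point*.

Call (1) *regular* if it has a unique solution and, for every $q>0$:

- the minimizer $x(q)$ is unique;
- at most one coordinate of $x(q)$ is zero;
- the columns of $A$ with $x_j(q)\ge0$ are linearly independent.

**Lemma 1.** *Suppose that $x(q)$ is unique on a nonempty union of open intervals and has at least $\nu$ corner points there. Then for almost every cost vector $p'$ sufficiently near $p$ the program is regular and has at least $\nu$ corner points.*

Proof: The minimizers of $F(q,\cdot)$ form a nonempty bounded set exactly when $p^Tu>0$ for all nonzero $u\ge0$ with $Au=0$. This condition does not involve $q$ and persists for $p'$ near $p$. It also makes the solution set of (1) nonempty and bounded.

Up to scaling there are finitely many circuits of $A$, that is, nonzero solutions of $Au=0$ with minimal support. Exclude every $p'$ orthogonal to a circuit. Edges of the feasible set are parallel to circuits, so (1) now has a unique solution. A circuit $u$ supported on the nonnegative coordinates of a minimizer would give $p'^Tu=0$ by (3). So the corresponding columns are independent, and $Ax$ and $x^-$ determine the minimizer.

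The pairs $(q,x)$ in which $x$ has two zero coordinates form a set of dimension $n-1$. Equation (3) expresses the cost vector as a locally Lipschitz function of $(q,x)$. Hence such pairs occur only for a null set of cost vectors.

Finally, enclose the $\nu$ corners in disjoint intervals, and choose in each three values of $q$ which show that $x(q)$ is not affine. At these values the perturbed minimizers tend to $x(q)$ as $p'\to p$. So each interval retains a corner. ||

## 3. AN UPPER BOUND FOR BLOCK-ANGULAR PROGRAMS

From now on (1) has the form considered in [1, Section 8]:

$$\min\sum_{i=0}^Np_i^Tx_i,\qquad B_ix_i+\Phi_ix_0=b_i\quad(i=1,\dots,N),\qquad x_0,\dots,x_N\ge0. \tag{4}$$

Here $x_0\in E^k$, and $B_i$ is an $m_i\times n_i$ matrix with $1\le m_i<n_i$. We call $n_i$ the size of the block and put

$$K_i=2^{n_i}-2,\qquad S=K_1+\dots+K_N.$$

Given $k,n_1,\dots,n_N$, let $W$ be the largest number of corner points among the feasible programs (4) for which $x(q)$ is unique for all $q>0$.

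Let $e_j$ denote the $j$-th elementary symmetric polynomial. We use the following case of [9, Theorem 10]; see also [10].

*Let $c$ families of convex sets in $E^d$ be given, the $i$-th consisting of at most $a_i+1$ pairwise disjoint sets. Then there are at most $\sum_{j=0}^de_j(a_1,\dots,a_c)$ ways to choose one set from each family so that the chosen sets have a common point.*

**Theorem 1.** *For the programs (4) with $m_i<n_i$,*

$$W\le\sum_{j=1}^{k+1}\binom{S+k}{j}.$$

Proof: By Lemma 1 we may assume regularity. The columns of $B_i$ are dependent, so the pattern of $x_i(q)$ is never empty.

For a nonempty pattern $J$, let $\Omega_{iJ}$ be the set of $(x_0,q)\in E^{k+1}$ for which

$$qp_i+B_i^T(B_ix_i+\Phi_ix_0-b_i)+x_i^-=0$$

has a solution $x_i$ with pattern $J$. This set is convex. For fixed $i$ these $K_i+1$ sets are disjoint, since all minimizers of the block have the same negative part. For each coordinate of $x_0$ add a family of two sets, on which that coordinate is negative or nonnegative.

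Different pieces of the trajectory give different choices with a common point. It remains to note that $e_j(K_1,\dots,K_N,1,\dots,1)\le\binom{S+k}{j}$, and that there is one corner fewer than there are pieces. ||

## 4. CONSTRUCTION OF A SINGLE BLOCK

Let $\Delta$ be a simplex with $s$ vertices in $E^{s-1}$, and let $\Pi(X)$ be the point of $\Delta$ nearest to $X$. The simplex has $2^s-1$ nonempty faces, including itself. The *cell* of a face $\sigma$ is the sum of $\sigma$ and its normal cone.

The cells subdivide $E^{s-1}$. A point $X$ is interior to the cell of $\sigma$ exactly when $Y=\Pi(X)$ lies in the relative interior of $\sigma$ and

$$(X-Y)^T(P-Y)<0\quad\text{for every vertex }P\notin\sigma. \tag{5}$$

The next proof makes a path retrace its earlier course, an idea used for the Lasso in [6].

**Lemma 2.** *For each $s\ge2$ there are a simplex and a line $X(u)=a+uv$ which meets the interiors of all $2^s-1$ cells.*

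Proof: For $s=2$ take a segment in $E^1$. Suppose that $\Delta$ and $X$ have been constructed, and that all the interiors are met for $|u|<u_0$. Let $\Delta'$ be the convex hull of $\Delta\times\{0\}$ and $P^*=(X(u_0+2),1)$. Put

$$X'(u)=\bigl(X(u),\ \Lambda(2u-2u_0-1)\bigr),$$

and let $Y'(u)$ be its projection on $\Delta'$.

Take $\Lambda$ large. For $|u|\le u_0$, inequality (5) then holds for the vertex $P^*$ at the point $(\Pi(X(u)),0)$, which is therefore $Y'(u)$. So the cells of all the old faces are entered. Likewise $X'(u_0+1)$ is interior to the cell of $P^*$.

Consequently there is a subinterval of $(u_0,u_0+1)$ on which the last coordinate $\lambda$ of $Y'$ lies in $(0,1)$, with limit $0$ at the left end and $1$ at the right end. Write there $Y'=(1-\lambda)(Y,0)+\lambda P^*$. The first $s-1$ coordinates of $X'-Y'$ are

$$(1-\lambda)(X(\hat u)-Y),\qquad \hat u=u_0+2-\frac{u_0+2-u}{1-\lambda}.$$

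Hence $Y=\Pi(X(\hat u))$. The number $\hat u$ runs continuously from a value at least $u_0$ to $-\infty$. So, for each face $\sigma$ of $\Delta$, the point $X(\hat u)$ is at some moment interior to the cell of $\sigma$.

At that moment $Y'$ is in the relative interior of the face spanned by $\sigma$ and $P^*$, and $X'-Y'$ is orthogonal to this face. For a vertex $P\notin\sigma$ of $\Delta$ we get

$$(X'-Y')^T\bigl((P,0)-Y'\bigr)=(1-\lambda)(X(\hat u)-Y)^T(P-Y)<0.$$

Thus all the remaining cells are entered. ||

With the simplex and the line we associate the *profile*

$$g(u)=v^T\Pi(a+uv).$$

In the cell of $\sigma$ its slope is the squared length of the projection of $v$ on the direction space of $\sigma$. So $g$ is continuous, piece-wise linear and nondecreasing. Being bounded, it is constant near $-\infty$ and near $+\infty$.

**Lemma 3.** *The simplex and line of Lemma 2 can be chosen so that $g$ has $K=2^s-2$ break points $u_1<\dots<u_K$, with nonzero jumps of slope $w_1,\dots,w_K$, and so that $u_1,\dots,u_K$ are linearly independent over the rationals.*

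Proof: The property in Lemma 2 survives small changes of the simplex and of the line.

Two cells have a common wall exactly when one of their faces is a facet of the other. The unit normal $\eta$ of the wall is directed along the corresponding altitude of the larger face. In an equilateral simplex two such altitudes are parallel only if they belong to the two ends of one edge. Parallelism is an algebraic condition on the vertices, so after a small change our simplex has the same property.

Almost every line passes from cell to cell only through walls, and crosses them transversally. The jumps of slope are then $\pm(\eta_j^Tv)^2\ne0$, and

$$u_j=\frac{c_j-\eta_j^Ta}{\eta_j^Tv},$$

where $\eta_j^TX=c_j$ is the equation of the $j$-th wall crossed. Give parallel walls the same normal.

Suppose that $\sum\alpha_ju_j$ vanishes identically in $(a,v)$. The functions $1/(\eta^Tv)$ with pairwise nonparallel $\eta$ are linearly independent, since they have different poles. So $\sum\alpha_j(c_j-\eta^Ta)$ vanishes identically over each class of parallel walls. A class has at most two members, and their constants $c_j$ differ. Hence all $\alpha_j=0$.

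Each of the countably many nontrivial rational relations therefore holds only on a null set of $(a,v)$. ||

Fix one such profile $g$ for each size $s$. A *copy* of $g$ is a function

$$u\mapsto w\mu\,g(\mu u+\gamma)+\gamma',\qquad w>0,\quad\mu\ne0.$$

We now pass to the variables

$$t=1/q,\qquad z=x_0/q,\qquad y_i=x_i/q.$$

Let $\Psi(z,t)$ be the minimum of $F/q^2$ over $y_1,\dots,y_N$. It is convex in $z$.

**Lemma 4.** *For each block let there be given a copy $g_i$ of the profile of size $n_i$ and an affine function $\lambda_i(z,t)$. Let $c\in E^k$. Then there is a feasible program (4), with $m_i=n_i-1$, such that*

$$\nabla_z\Psi=z^-+c+\sum_{i=1}^Ng_i(\lambda_i)\nabla_z\lambda_i. \tag{6}$$

*The minimizing $y_i$ is unique. Its pattern is constant while $\lambda_i$ stays in one open interval of linearity of $g_i$, and is different for different intervals.*

Proof: Up to an additive constant, a copy is the profile of a dilated simplex and a reparametrized line. Write this simplex as $\{Y:G^TY\le\pi\}$ with $\|G\|<1$. The matrix $G$ may be taken the same for all copies. Put

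$$R=(I-GG^T)^{1/2},\qquad B=R^{-1}G,$$

$$f(y,X)=\pi^Ty+\tfrac12\|By-R^{-1}(X-G\pi)\|^2+\tfrac12\|y^-\|^2.$$

Let $Y=\Pi(X)$. Then $X-Y=G\xi$ for some $\xi\ge0$ complementary to the slack vector $\pi-G^TY$. For $y=\xi-(\pi-G^TY)$ we find

$$y^-=G^TY-\pi,\qquad By-R^{-1}(X-G\pi)=-RY.$$

It follows that $\nabla_yf=0$ and $\nabla_Xf=Y$. So $y$ is a minimizer, and $\min_yf$ has gradient $\Pi(X)$.

The pattern of $y$ is the nonempty set of facets which do not contain $Y$. It identifies the face in whose relative interior $Y$ lies. The kernel of $B$ is spanned by a positive vector, so $By$ and $y^-$ determine $y$. This proves the last two assertions.

Now substitute $X=a+\lambda_i(z,t)v$. The vector under the first norm in $f$ becomes $By+\Phi_iz-tb_i+d$, where $d$ is constant and $\Phi_i$ has rank at most one. On expanding the square, $d$ contributes terms linear in $y$ and $z$, which we include in $p_i$ and $p_0$, and a function of $t$ alone. The vector $c$ and the additive constants of the copies are also supplied by $p_0$. This gives (6).

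The columns of $B$ positively span $E^{n_i-1}$, so the program is feasible. ||

## 5. GROUPS OF BLOCKS

We say that a function has *at least $Z$ changes of sign* if it takes alternately positive and negative values at some $Z+1$ increasing arguments.

**Lemma 5.** *Let $g$ be as in Lemma 3. There is a constant $C$ with the following property. For every positive integer $L$ there is a continuous piece-wise linear function $\psi$, with bounded support and at least $2KL-C$ changes of sign, such that on any prescribed bounded interval $u+\psi(u)$ is a sum of $2L+2$ copies of $g$.*

Proof: Choose $\mu<0$ so that the $2K$ numbers $u_j,\mu u_j$ are rationally independent. Only countably many $\mu$ are excluded. For $\omega>0$ put

$$h(u)=\omega\,g\Bigl(\frac u\omega\Bigr)+\omega\mu\,g\Bigl(\frac u{\omega\mu}\Bigr).$$

This is a sum of two copies. Its slope jumps by $w_j$ at $\omega u_j$ and by $-w_j$ at $\omega\mu u_j$.

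Let $\beta$ be the function of period 1 equal to $u(1-u)/2$ on $[0,1]$. For $\theta\in E^{2K}$ define

$$\chi_\theta(u)=\sum_{j=1}^Kw_j\bigl(\beta(u-\theta_j)-\beta(u-\theta_{K+j})\bigr).$$

This is the unique continuous piece-wise linear function of period 1 and mean zero whose slope jumps by $w_j$ at $\theta_j$ and by $-w_j$ at $\theta_{K+j}$, modulo 1. It depends continuously on $\theta$ in the uniform norm.

Fix $0<\alpha<\min_j|w_j|$. Consider a function which, for $j=1,\dots,K$ in turn, rises from $-\gamma$ to $\gamma$ with slope $|w_j|-\alpha$ and then falls to $-\gamma$ with slope $-\alpha$. Choose $\gamma$ so that the total length is 1, and extend periodically. The function has mean zero and jumps of slope $\pm|w_j|$. So it equals $\chi_{\theta^*}$ for some $\theta^*$.

Kronecker's theorem [11, Chapter XXIII] states that the positive real multiples of a vector with rationally independent coordinates are dense modulo 1. We may therefore fix $\omega$ so that

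$$\theta=\omega(u_1,\dots,u_K,\mu u_1,\dots,\mu u_K)$$

satisfies $|\chi_\theta-\chi_{\theta^*}|<\gamma$ everywhere. Then $\chi_\theta$ has at least $2K$ changes of sign per period.

Put $D=h(+\infty)-h(-\infty)>0$. Let $h_0$ be the continuous function which has the same limits as $h$, has slope $D$ on an interval $[u_0,u_0+1]$, and is constant on either side of it. The difference $e=h-h_0$ has bounded support. Choose $u_0$ so that its integral is zero.

In the sum of all integer translates of $e$, the jumps due to $h_0$ cancel. This sum is therefore $\chi_\theta$. Hence

$$\psi(u)=\frac1D\sum_{i=1}^Le(u-i)$$

equals $\chi_\theta/D$ on an interval of length $L-O(1)$, and has the required number of changes of sign.

Up to a constant,

$$u+\psi(u)=\frac1D\sum_{i=1}^Lh(u-i)+\min(u-u_0-1,0)+\max(u-u_0-L-1,0).$$

The first term consists of $2L$ copies. Since $w_1>0$, the function $(g(u_1+\kappa u)-g(u_1))/(w_1\kappa)$ is also a copy. On a given bounded interval it equals $\max(u,0)$ for small $\kappa>0$, and $\min(u,0)$ for small $\kappa<0$. Its translates supply the last two terms. ||

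The $2L+2$ blocks of equal size used in Lemma 5 will be called a *group*.

## 6. THE LOWER BOUND

Let $k\ge1$, and suppose that there are $M\ge k+1$ groups. To the $j$-th group we assign the affine function

$$l_j(z,t)=\alpha_j^{k+1}+t\alpha_j^k+\varphi_j^Tz,\qquad \alpha_j=-2^j,\quad \varphi_j=(1,\alpha_j,\dots,\alpha_j^{k-1})^T.$$

Any $k$ of the vectors $\varphi_j$ are linearly independent.

Let $V$ be a set of $k+1$ indices. The functions $l_j$, $j\in V$, have a unique common zero $(z_V,t_V)$, given by the coefficients of the polynomial $\prod_{j\in V}(\alpha+2^j)$. We call it a *node*. Its coordinates are positive, and no other $l_j$ vanishes there. The numbers $t_V=\sum_{j\in V}2^j$ are all different.

Let $z=\bar z_V(t)$ be the line on which all $l_j$, $j\in V$, vanish except the one with the least index. That function is not constant on the line, since the common zero is unique.

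We first use a few blocks, called *guides*, to lead the trajectory along each of these lines near its node.

**Lemma 6.** *For any $(2k+1)\binom M{k+1}$ guides one can choose the data $g_i,\lambda_i,c$ of Lemma 4 so that, near each node,*

$$c+\sum_{j=1}^Ml_j\varphi_j+\sum_{\mathrm{guides}}g_i(\lambda_i)\nabla_z\lambda_i=H_V\bigl(z-\bar z_V(t)\bigr). \tag{7}$$

*Here $H_V$ is positive definite, and for distinct $i,j\in V$ the number $\varphi_i^TH_V^{-1}\varphi_j$ is nonzero exactly when $i$ and $j$ are consecutive elements of $V$. The contribution of the guides to $\Psi$ is strictly convex in $z$ near each node.*

Proof: Fix $V$ and number its elements $1,\dots,k+1$ in increasing order. There is a relation $\sum\gamma_j\varphi_j=0$ with all $\gamma_j\ne0$. The partial sums $d_i=\sum_{j\le i}\gamma_j\varphi_j$, $i=1,\dots,k$, form a basis. With $d_0=d_{k+1}=0$ we have $\gamma_i\varphi_i=d_i-d_{i-1}$. Put

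$$H_V=\omega\sum_{i=1}^kd_id_i^T.$$

The vectors $d_1,\dots,d_k$ are orthogonal with respect to $H_V^{-1}$, which gives the assertion about $\varphi_i^TH_V^{-1}\varphi_j$.

Let $H_0$ be the sum of $\varphi_j\varphi_j^T$ over all $M$ groups. Take $\omega$ so large that $H_V-H_0$ is positive definite, and write $H_V-H_0=\sum_{i=1}^ka_ia_i^T$. The $a_i$ form a basis. So for suitable numbers $\beta_i$,

$$H_V(z-\bar z_V(t))-\sum_{j=1}^Ml_j\varphi_j=\sum_{i=1}^ka_i\bigl(a_i^T(z-z_V)+\beta_i(t-t_V)\bigr)+\text{const}. \tag{8}$$

Give $2k$ guides the functions

$$a_i^T(z-z_V)+(\beta_i\pm\Lambda)(t-t_V),\qquad i=1,\dots,k,$$

and copies having slope $\frac12$ near zero. Near this node they contribute (8), up to a constant, and their Hessian in $z$ is $H_V-H_0$. The other nodes have different values of $t$, and copies are constant far from zero. So for large $\Lambda$ these guides contribute only a constant near each other node.

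Do this for every node. Then (7) holds near each node with some constant error $c_V$ added on the right.

Order the nodes by $t_V$. For consecutive nodes $V,V'$ choose $t^*$ with $t_V<t^*<t_{V'}$. Give one guide the function

$$(c_V-c_{V'})^Tz+\Lambda(t-t^*)$$

and a copy whose total increase is 1. For large $\Lambda$ its contribution is one constant vector near all nodes before $t^*$, and that vector plus $c_V-c_{V'}$ near all nodes after $t^*$.

These guides make all the errors equal, and $c$ cancels their common value. An unused guide is given $\lambda_i\equiv0$. ||

**Lemma 7.** *Let the function $\psi_j$ of the $j$-th group have at least $Z_j$ changes of sign. The groups and guides can be made into a regular program with at least $e_{k+1}(Z_1,\dots,Z_M)$ corner points. Any further blocks may be included.*

Proof: Fix the guides of Lemma 6, and give all further blocks $\lambda_i\equiv0$. Around each node choose a product of a closed ball in $z$ and a closed interval in $t$, with the following properties:

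- on this product (7) and the strict convexity hold, $z>0$, and $l_j\ne0$ for $j\notin V$;
- $\bar z_V(t)$ stays inside the concentric ball of half the radius;
- the intervals of different nodes are disjoint.

Let $\varepsilon>0$ and $\delta_j=\varepsilon^j$. Give every block of the $j$-th group the affine function $l_j$. If $g(u)$ is a copy, so is $\delta_jg(u/\delta_j)$. By Lemma 5 we can therefore make the contribution of the group to (6) equal to

$$\bigl(l_j+\delta_j\psi_j(l_j/\delta_j)\bigr)\varphi_j$$

on all the chosen neighborhoods. In what follows $\varepsilon$ is sufficiently small, and the constants in $O(\cdot)$ do not depend on it.

Fix a node and put $v_j=l_j/\delta_j$. For $j\notin V$ the number $v_j$ lies outside the support of $\psi_j$. So on the neighborhood of the node

$$\nabla_z\Psi=H_V(z-\bar z_V(t))+\sum_{j\in V}\delta_j\psi_j(v_j)\varphi_j. \tag{9}$$

The sum is $O(\varepsilon)$. On the boundary of the ball, (9) therefore has positive scalar product with $z-\bar z_V(t)$. It follows that $\Psi(\cdot,t)$ has a minimizer inside the ball. This minimizer is global and unique, because the guides contribute a strictly convex function there and all other terms are convex. By Lemma 4, $x(q)$ is unique on this interval.

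Again number the elements of $V$ by $1,\dots,k+1$, so that $\delta_i\le\varepsilon\delta_{i-1}$. Put $\Gamma_{ij}=\varphi_i^TH_V^{-1}\varphi_j$. Equating (9) to zero and multiplying by $\varphi_i^TH_V^{-1}$, we obtain along the trajectory

$$l_i=l_i(\bar z_V(t),t)-\sum_j\Gamma_{ij}\delta_j\psi_j(v_j).$$

The matrix $\Gamma$ is tridiagonal, and the first term on the right vanishes for $i\ge2$. Consequently

$$v_1=\frac1{\delta_1}\bigl(l_1(\bar z_V(t),t)+O(\varepsilon)\bigr), \tag{10}$$

$$v_i=-\frac{\delta_{i-1}}{\delta_i}\bigl(\Gamma_{i,i-1}\psi_{i-1}(v_{i-1})+O(\varepsilon)\bigr),\qquad i=2,\dots,k+1, \tag{11}$$

where $\Gamma_{i,i-1}\ne0$.

Let $(-\rho,\rho)$ contain the supports of all the $\psi_j$. Call an interval of $t$ a *sweep* of $v_i$ if $v_i<-\rho$ at one end and $v_i>\rho$ at the other. By (10), the whole interval of the node is a sweep of $v_1$.

Fix, independently of $\varepsilon$, $Z_{i-1}+1$ arguments at which $\psi_{i-1}$ alternates in sign. During a sweep, $v_{i-1}$ first reaches these arguments in increasing or in decreasing order. By (11), at those moments $v_i$ is alternately above $\rho$ and below $-\rho$. Thus each sweep of $v_{i-1}$ contains $Z_{i-1}$ non-overlapping sweeps of $v_i$. By induction there are $Z_1\cdots Z_k$ non-overlapping sweeps of $v_{k+1}$.

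The function $\psi_{k+1}$ has at least $Z_{k+1}$ break points, and each of them comes from a block of its group. By Lemma 4, a sweep of $v_{k+1}$ passes through at least $Z_{k+1}+1$ different patterns, each held on an interval of positive length. So it has at least $Z_{k+1}$ corners in its interior.

The node therefore contributes at least $\prod_{j\in V}Z_j$ corners. Sum over $V$ and apply Lemma 1. ||

Now we can state the main result.

**Theorem 2.** *Fix $k\ge0$ and $r\ge2$. For the programs (4) with $1\le m_i<n_i\le r$,*

$$W=\frac{S^{k+1}}{(k+1)!}\left(1+O(N^{-1/(k+2)})\right),$$

*where the implied constant depends only on $k$ and $r$. If $k=0$, then $W=S$. The lower bounds are given by regular programs in which $m_i=n_i-1$, the matrix $B_i$ depends only on $n_i$, and each $\Phi_i$ has rank at most one.*

Proof: Since $2N\le S\le2^rN$, Theorem 1 gives the upper bound.

If $k=0$, take $\lambda_i=t$ in Lemma 4, and translate the profiles so that all $S$ break points are positive and distinct. Then apply Lemma 1.

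Let $k\ge1$ and let $N$ be large. Put $L=\lceil N^{(k+1)/(k+2)}\rceil$ and set aside $(2k+1)L$ blocks. From the rest form as many groups of $2L+2$ blocks of equal size as possible. Fewer than $r(2L+2)$ blocks are left over.

The number of groups satisfies $k+1\le M\le N^{1/(k+2)}$. Hence $\binom M{k+1}\le L$, and enough blocks have been set aside for the guides.

Take $Z_j=2KL-C$, with $K$ and $C$ from Lemma 5 for the size of the $j$-th group. Then

$$\sum_jZ_j=S-O(L),\qquad\max_jZ_j=O(L).$$

Choosing $k+1$ distinct indices one after another, we get

$$(k+1)!\,e_{k+1}(Z_1,\dots,Z_M)\ge\Bigl(\sum_jZ_j-k\max_jZ_j\Bigr)^{k+1}=S^{k+1}\bigl(1-O(L/N)\bigr).$$

Lemma 7 completes the proof. ||

Theorem 1 was proved by counting all the nonempty intersections, whether visited or not. So in these programs the trajectory visits all of them except a fraction $O(N^{-1/(k+2)})$.

## 7. APPLICATION TO THE ALGORITHM

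The algorithm of [1] starts from $x(Q_0)$ and makes one step for each corner with $q<Q_0$. In a regular program only one coordinate vanishes at a corner, so no ties arise. Multiplying $p$ by a large number moves all the corners below any prescribed $Q_0$.

For fixed $k$ and $r$, one step as described in [1, Section 8] takes order $N$ arithmetic operations. On regular programs (4) with $m_i<n_i\le r$, following the trajectory in this way therefore takes order $N^{k+2}$ operations in the worst case. Better factorization may reduce the cost of a step. But no algorithm which lists the corners can improve on the count in Theorem 2, even by a constant factor.

Two special cases may be noted. For $n_i=2$ we can take $G=(1,-1)/\sqrt3$ in Lemma 4, which gives $B_i=(1,-1)$. Thus the simplest two-stage constraints,

$$x_{i1}-x_{i2}+\Phi_ix_0=b_i,\qquad i=1,\dots,N,$$

already have a worst case of $(1+o(1))(2N)^{k+1}/(k+1)!$ corners. With one coupling column this is asymptotically $2N^2$.

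For $k=0$ and $N=1$ we obtain the unstructured problem (1) with fewer equations than variables. Its largest number of corners is exactly $2^n-2$.

## 8. CONCLUSION

For a fixed number of coupling columns, and blocks of bounded size with fewer rows than columns, the count of convex cells is asymptotically the only restriction on the number of corners of the penalty trajectory. Two devices give this result. Interleaving makes almost every break point of a block produce an oscillation, and a suitable local Hessian lets every $k+1$ groups multiply their oscillations.

The examples use real data of widely different magnitudes, and no bound on the size of these data is claimed. They do not describe typical programs, nor methods which skip corners. If blocks with $m_i\ge n_i$ are admitted, the proof of Theorem 1 holds with $K_i=2^{n_i}-1$ for those blocks. We have not determined the leading constant in that case.
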